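# Public Data Buys Time: The Round Complexity of Mixed Differentially Private Convex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many rounds of private training can be saved with a few public examples. We consider convex 1-Lipschitz losses on the unit ball, with public and private examples drawn from the same distribution. In each round, the learner sees a Gaussian-noised sum of arbitrary per-example functions of the private data. Suppose that the dimension is sufficiently high, and that the private sample size lies between an explicit polynomial bound and an exponential one. Then, with $m$ public examples, excess risk $\alpha$ takes
$$\tilde\Theta\Big(1+\frac{1}{\alpha\sqrt{m+1}}\Big)$$
rounds. For $\beta$-smooth losses with $\alpha\le\beta\le1/\alpha$, it takes $\tilde\Theta\big(1+\sqrt{\beta/(\alpha(m+1))}\big)$ rounds. The lower bound is information-theoretic and makes no gradient-oracle or linear-span assumption. The upper bound is attained by *ReMix*, which reuses the same public examples throughout training without overfitting to them. A second algorithm has near-optimal private sample size and needs, up to logarithms, at most the square of the optimal number of rounds.

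## 1. Introduction

A model trained by noisy gradient descent sees its private data only through noisy sums. Each sum is a sequential step of training and, in a federated system, a round of communication. Public examples can be consulted at any time, but there are usually too few of them to learn from.

Golatkar et al. [1] introduced AdaMix to exploit a small labeled public sample during private training, a setting they call *mixed differential privacy*. Their convergence bound has two terms: an optimization term that decreases with the number of steps $T$, and a privacy term. They let $T$ grow, use the public data to shrink the privacy term, and recommend training for as long as the computational budget permits.

Later work showed that, in the worst case over Lipschitz convex problems, mixing gives essentially no gain in the error rate. One may as well discard the private data or treat all data as private [2, 3]. These results do not address the optimization term.

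*How long must private training take, and how much of that time can public data save?*

We show that $T$ private rounds divide the error $1/\sqrt m$ of the public-only learner by $T$, up to logarithms, provided there is enough private data. In high dimension, no algorithm based on noisy sums does better. This covers algorithms that release Hessians, adapt their clipping and projections, or let each example solve an optimization problem of its own.

Each direction has one main obstacle. For the lower bound, the classical hard functions of convex optimization do not suffice. They hide a few vectors from a gradient oracle, but an example that knows its own loss can simply report those vectors. We hide each relevant vector among many decoys, so that optimization becomes pointer chasing.

For the upper bound, the public sample may be far smaller than the dimension, so a learner that reuses it can overfit. Spending fresh public examples in each round avoids this, but our guarantee for that method can be quadratically worse. ReMix keeps the outer trajectory of training statistically close to one that does not depend on the public sample.

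Our contributions are: **(1)** a lower bound on rounds for all algorithms based on Gaussian-noised sums, in high dimension (Theorem 1); **(2)** ReMix, which matches it up to logarithms for every $m$, using polynomially many private examples (Theorem 2); **(3)** a worst-case saving in rounds at near-optimal private sample size (Theorem 3); **(4)** the resulting threshold for smooth losses, where about $1/\alpha$ public examples are necessary and sufficient for polylogarithmically many rounds, although learning from them alone takes $1/\alpha^2$ (Sec. 4).

## 2. Related Work

**Public data.** Public examples make every VC class privately learnable [4]. They also help private optimization on structured instances [1, 5, 6]. For general Lipschitz convex losses, Ullah et al. [3] prove an excess risk lower bound of order $\min\{m^{-1/2},\,N^{-1/2}+\sqrt d/(N\epsilon)\}$. Here $N$ is the total sample size, $\epsilon\le1$ and $\delta\le1/(16Nd)$. We study the number of rounds, which that bound leaves open.

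**Interaction in private learning.** Smith, Thakurta and Upadhyay [7] asked how much interaction locally private convex learning needs, and proved lower bounds for oracle-based algorithms. Dagan and Feldman [8] showed that non-interactive protocols need exponentially many examples. Menart and Nikolov [9] bound the complexity of optimization with private gradient oracles, and Asi et al. [10] study selection through an aggregation interface. Acceleration and Moreau smoothing were combined for distributed private learning in [11]. To our knowledge, no tight bound on rounds was known for general convex losses and arbitrary per-example queries, even for $m=0$.

**Distributed optimization.** Arjevani and Shamir [12] prove multi-round lower bounds under a structural assumption on the iterates. Woodworth and Srebro [13] prove lower bounds for gradient and proximal oracles. We borrow from them a chain split between two functions, and from [13] the direct sum of such chains. We combine these with maxima over nearly orthogonal vectors, as in Feldman [14], and with the standard pointer-chasing argument [15, 16].

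**Variance reduction and preconditioning.** Our basic round is accelerated SVRG [17, 18, 19] with a noisy anchor gradient. Lee et al. [20] obtain a round bound of the same form as ours without privacy, drawing on fresh local samples as training proceeds. Statistical preconditioning [21, 22] reuses one sample, but relies on uniform concentration of Hessians, which we do not assume.

**Analysis.** We use accelerated stochastic approximation [23], proximal acceleration [24] and localization [25]. Hiding dependence on a sample with noise is a familiar device in adaptive data analysis and replicability [26, 27]. We apply it to the public sample.

## 3. Method

**Notation.** Let $\mathcal W$ be the unit ball of $\mathbb R^d$. A loss is *$\beta$-admissible* if every $\ell(\cdot,z)$ is convex, 1-Lipschitz and $\beta$-smooth on $\mathbb R^d$. The value $\beta=\infty$ imposes no smoothness. The learner has $n$ private and $m$ public records, all i.i.d. from $\mathcal D$. The risk is $\mathcal R(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w,z)$.

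An algorithm is *$\alpha$-accurate* if, for every $\mathcal D$, its output $\hat w\in\mathcal W$ satisfies $\mathcal R(\hat w)-\min_{\mathcal W}\mathcal R\le\alpha$ with probability at least $2/3$. For $\alpha\in(0,1/2]$ and $\beta\in[\alpha,\infty]$, put
$$\kappa=\min\{\beta/\alpha,\ 1/\alpha^2\}.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\log(d/\alpha)$.

### 3.1 Differential privacy

**Definition (Aggregation algorithm).** A $T$-round aggregation algorithm with budget $\mu$ sees the public records and its own coins. In round $t$, it uses these and the earlier answers to choose maps $\phi_{t,1},\dots,\phi_{t,n}$ from records to a Euclidean space of any finite dimension. It then receives
$$Y_t=\sum_{i=1}^n\phi_{t,i}(z_i)+\mathcal N(0,I),$$
where $z_1,\dots,z_n$ are the private records. We require $\sum_t\|\phi_{t,i}(z)\|^2\le\mu^2$ for every $i$, every $z$ and every history. Computation is unrestricted.

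NoisyGD and AdaMix with noise multiplier $\sigma$ are aggregation algorithms with $\mu=\sqrt T/\sigma$. So is DP-SGD, with its batches counted as coins and $\mu$ measured before amplification. Our lower bound depends on $\mu$ only through a logarithm in the dimension requirement.

In our algorithms, each private record takes part in a fixed set of $T_0$ rounds, with norm at most $\mu/\sqrt{T_0}$ in each. By Gaussian composition [28], for every fixed public sample they satisfy $2\mu$-Gaussian differential privacy under replacement of one private record.

### 3.2 Why training takes time

**Theorem 1 (Lower bound).** *Let $n\ge1$, $m,T\ge0$, $\mu>0$ and $\beta\in(0,\infty]$. Suppose that*
$$d\ge C(m+1)(T+2)^3\log(T+2+n\mu).$$
*There is a $\beta$-admissible loss on a finite record space with the following property. For every $T$-round aggregation algorithm with budget $\mu$, there is a distribution on which, with probability at least $3/4$,*
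$$\mathcal R(\hat w)-\min_{\mathcal W}\mathcal R\ \ge\ c\min\left\{\frac1{(T+2)\sqrt{m+1}},\ \frac{\beta}{(T+2)^2(m+1)}\right\}.$$

In the construction, the weights are divided into layers, and a random table links each layer to the next. The loss is small only if the layers encode a path through the tables. Each record contains every second table. It cannot follow the path alone, and the noise prevents it from publishing its tables. Independent copies of this problem ensure that the public records miss most of it.

### 3.3 ReMix

We first consider a regularized empirical objective $\Psi=F+\psi$. Here $F=\frac1N\sum_{i=1}^Nf_i$ is the average loss on the pooled public and private data, and $\psi$ is a known closed convex function with domain $\mathcal W$. One round supplies $\nabla F$ at a chosen point, plus Gaussian noise. The public records supply $m$ independent uniform indices $i$ for which $f_i$ is known. Appendix A.4 justifies this description and handles non-smooth losses.

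**One mixed round.** We correct a single noisy full gradient using public gradient differences, and take several steps with it.

> **Algorithm 1 (Mixed round).** Input: $x,z\in\mathcal W$, parameters $\theta,h$, and public indices $i_0,\dots,i_{s-1}$. Write $z_0=z$ and $y_t=(1-\theta)x+\theta z_t$.
>
> 1. Obtain $G=\nabla F(x)+\xi$, and set $\eta=h/s$.
> 2. For $t=0,\dots,s-1$, set $g_t=\nabla f_{i_t}(y_t)-\nabla f_{i_t}(x)+G$ and $z_{t+1}=\operatorname{prox}_{\eta\psi}(z_t-\eta g_t)$.
> 3. Return $x^+=\frac1s\sum_{t=1}^s y_t$ and $z^+=z_s$.
>
> If $s=0$, take one step with $\eta=h$ and $g_0=\nabla F(y_0)+\xi$, and return $(y_1,z_1)$.

Lemma 5 shows that this round behaves like an accelerated gradient step on a function with smoothness $O(\beta/s)$. The indices must be independent of $(x,z)$.

**Reusing the public data.** For $\lambda>0$ and $b\in\mathcal W$, define
$$\Psi_b(w)=\Psi(w)+\tfrac\lambda2\|w-b\|^2,\qquad M(b)=\min_w\Psi_b(w),\qquad p(b)=\arg\min_w\Psi_b(w).$$
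The envelope $M$ is convex and $\lambda$-smooth, with $\nabla M(b)=\lambda(b-p(b))$. For $\lambda$ of order $\beta/m$ up to logarithms, a logarithmic number of mixed rounds computes $p(b)$ accurately.

Given the pooled data, $p(b)$ does not depend on which records are public. Only the small error of the computation does, and we mask that error with additional noise.

> **Algorithm 2 (ReMix).** Split the public indices once into $J$ batches.
>
> 1. Define $\hat p(b)$ by running $J$ mixed rounds on $\Psi_b$, using batch $j$ in round $j$. Every call uses the same batches.
> 2. Run accelerated stochastic gradient descent on $M$. Answer each gradient query $b$ with $\lambda(b-\hat p(b))+\mathcal N(0,\tau^2I)$.
> 3. If the result is $\bar b$, return $\hat p(\bar b)$.

The parameters are set in Appendix A.3.

**Theorem 2 (Optimal number of rounds).** *For every $\beta$-admissible loss and all $d,m,\mu$, there is an $\alpha$-accurate aggregation algorithm with budget $\mu$ for which*
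$$T=\tilde O\left(1+\sqrt{\frac{\kappa}{m+1}}\right)\ \text{ rounds and }\ n=\tilde O\left(\frac1{\alpha^2}+\frac{d\sqrt T}{\alpha\mu}\right)\ \text{ private records suffice.}$$

**Fresh public batches.** Masking costs a factor $\sqrt{dT}$ in the privacy term of the sample size. We can avoid that cost by giving each round its own public batch.

**Theorem 3 (Near-optimal private sample size).** *Under the same assumptions, there is an $\alpha$-accurate aggregation algorithm with budget $\mu$ for which*
$$T=\tilde O\left(1+\min\Big\{\sqrt\kappa,\ \frac{\kappa}{m+1}\Big\}\right)\ \text{ rounds and }\ n=\tilde O\left(\frac1{\alpha^2}+\frac{\sqrt d}{\alpha\mu}\right)\ \text{ private records suffice.}$$

Both algorithms use polynomially many gradient or proximal evaluations of individual losses.

## 4. Results

Let $T^*$ be the least number of rounds that permits $\alpha$-accuracy for every $\beta$-admissible loss, given $n,m,d,\mu$.

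**Corollary 4 (Round complexity).** *Suppose that $n$ is at least the sample size in Theorem 2, and that $d\ge C\kappa^{3/2}\log(2+\kappa+n\mu)$. Then*
$$c\sqrt{\frac\kappa{m+1}}-2\ \le\ T^*\ \le\ \tilde O\left(1+\sqrt{\frac\kappa{m+1}}\right).$$
*The lower bound does not need the assumption on $n$.*

*Proof.* The upper bound is Theorem 2. Suppose $T+2<c'\sqrt{\kappa/(m+1)}$ with $c'\le1$. Then $(m+1)(T+2)^3\le\kappa^{3/2}$ and $T+2\le\kappa$, so Theorem 1 applies. Both terms in its minimum exceed $\alpha/c'$. For small enough $c'$, this rules out $\alpha$-accuracy. ∎

| Loss | Rounds without public data | Rounds with $m\ge1$ public records | Public records for polylogarithmic rounds |
|---|---|---|---|
| Lipschitz | $1/\alpha$ | $1+1/(\alpha\sqrt m)$ | $1/\alpha^2$ |
| Lipschitz and 1-smooth | $1/\sqrt\alpha$ | $1+1/\sqrt{\alpha m}$ | $1/\alpha$ |

*Table 1. Worst-case complexities up to logarithms, in the regime of Corollary 4. The first and last complexity columns are already attained at the sample size of Theorem 3.*

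**Longer training is necessary.** Without public data, accelerated noisy gradient descent on smoothed losses is optimal in rounds up to logarithms. In high dimension, polynomial increases in the private sample size or in $\mu$ do not improve the worst-case rate.

**A worst-case benefit of public data.** The sample size in Theorem 3 matches the lower bound of [3] up to logarithms, in the privacy regime of that bound and for $m\ll1/\alpha^2$. For 1-smooth losses, $\tilde O(1/\alpha)$ public records reduce the number of rounds from polynomial to polylogarithmic at this sample size.

**Effect of smoothness.** Non-smooth losses behave differently. For example, $m=\alpha^{-3/2}$ public records reduce the number of rounds from about $\alpha^{-1}$ to about $\alpha^{-1/4}$. Polylogarithmically many rounds, however, require almost enough public data to learn from it alone.

## 5. Discussion

**Limitations.** For intermediate $m$, we do not know whether one algorithm can attain both the round count of Theorem 2 and the sample size of Theorem 3. Our hard losses are general convex functions, and their records contain tables of size polynomial in $n\mu$ and $T$. Special families, such as the linear classifiers of [1], may need fewer rounds. The lower bound does not cover a curator who computes jointly on the raw records, as in output perturbation. The upper bounds assume no distribution shift, and we report no experiments.

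**Conclusions.** Public data that is too scarce to improve the worst-case error of private convex learning can still shorten training. In the regime of Corollary 4, $m$ public records divide the number of rounds by $\sqrt{m+1}$, up to logarithms, until polylogarithmically many remain. No aggregation algorithm saves more.

## Appendix A. Proofs of the upper bounds

We use two standard facts from convex analysis.

**(F1)** If $f$ is convex and $\beta$-smooth on $\mathbb R^d$, then
$$\|\nabla f(x)-\nabla f(y)\|^2\le2\beta\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).$$
Moreover, $x\mapsto x-\eta\nabla f(x)$ is nonexpansive for $0\le\eta\le2/\beta$.

**(F2)** If $f$ is convex and $L$-Lipschitz, its Moreau envelope $f^\beta(w)=\min_y\{f(y)+\frac\beta2\|y-w\|^2\}$ is convex, $L$-Lipschitz and $\beta$-smooth. It satisfies $f-L^2/(2\beta)\le f^\beta\le f$.

In A.1–A.3 the functions $f_i$ are fixed, convex and $\beta$-smooth, with $\beta<\infty$. Let $u$ minimize $\Psi$, and write $\Delta(x)=\Psi(x)-\Psi(u)$.

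### A.1 One mixed round

**Lemma 5.** *Fix $x,z\in\mathcal W$. Let the indices be independent and uniform. Let $\xi$ be independent of them, with mean zero and $\mathbb E\|\xi\|^2\le v^2$. Put $B=8\beta/\max\{s,1\}$. If $0<\theta\le1/2$ and $0<\theta h\le1/B$, then Algorithm 1 satisfies*
$$\mathbb E\Delta(x^+)\le(1-\theta)\Delta(x)+\frac\theta{2h}\Big(\|z-u\|^2-\mathbb E\|z^+-u\|^2\Big)+\theta hv^2.$$
*For $s=0$, this holds for any convex $\beta$-smooth $F$.*

*Proof.* The hypothesis gives $\theta\eta\beta\le1/8$. Define
$$D_t=F(x)-F(y_t)-\langle\nabla F(y_t),x-y_t\rangle,\qquad \zeta_t=g_t-\xi-\nabla F(y_t),\qquad \delta_t=z_{t+1}-z_t.$$
Given $\xi$ and the earlier indices, $\zeta_t$ has mean zero. By (F1), its second moment is at most $2\beta D_t$. For $s=0$ we have $\zeta_0=0$.

Convexity and the identity $(1-\theta)(x-y_t)+\theta(z_t-y_t)=0$ give
$$F(y_t)\le(1-\theta)(F(x)-D_t)+\theta F(u)+\theta\langle\nabla F(y_t),z_t-u\rangle.$$
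Smoothness of $F$, convexity of $\psi$ and optimality of the proximal step give, respectively,
$$F(y_{t+1})\le F(y_t)+\theta\langle\nabla F(y_t),\delta_t\rangle+\tfrac{\beta\theta^2}2\|\delta_t\|^2,$$
$$\psi(y_{t+1})\le(1-\theta)\psi(x)+\theta\psi(z_{t+1}),$$
$$\langle g_t,z_{t+1}-u\rangle+\psi(z_{t+1})-\psi(u)\le\tfrac1{2\eta}\big(\|z_t-u\|^2-\|z_{t+1}-u\|^2-\|\delta_t\|^2\big).$$
Combining these four inequalities,
$$\begin{aligned}\Delta(y_{t+1})\le{}&(1-\theta)\Delta(x)+\tfrac\theta{2\eta}\big(\|z_t-u\|^2-\|z_{t+1}-u\|^2\big)-\theta\langle\xi,z_{t+1}-u\rangle\\&-(1-\theta)D_t-\tfrac\theta{4\eta}\|\delta_t\|^2-\theta\langle\zeta_t,z_{t+1}-u\rangle.\end{aligned}$$

The second line has nonpositive expectation. Indeed, $\mathbb E\langle\zeta_t,z_t-u\rangle=0$, and $-\langle\zeta_t,\delta_t\rangle-\|\delta_t\|^2/(4\eta)\le\eta\|\zeta_t\|^2$, and $2\theta\eta\beta\le1-\theta$.

To bound the term in $\xi$, let $z_t^0$ be the iterates with the same indices and $\xi=0$. The function $z\mapsto f_i((1-\theta)x+\theta z)/\theta$ is convex and $\theta\beta$-smooth. By (F1) and nonexpansiveness of the proximal map,
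$$\|z_{t+1}-z_{t+1}^0\|\le(t+1)\eta\|\xi\|\le h\|\xi\|.$$
Since $z_{t+1}^0$ is independent of $\xi$, we obtain $-\mathbb E\langle\xi,z_{t+1}-u\rangle\le hv^2$. Average over $t$ and use convexity of $\Delta$. ∎

### A.2 Acceleration with fresh batches

**Lemma 6.** *Suppose $\Delta(w_0)\le2$, and let $e\in(0,1)$. Suppose each round has fresh indices and fresh noise as in Lemma 5, with $v>0$. There is a deterministic schedule of parameters, starting from $x=z=w_0$, that achieves $\mathbb E\Delta\le e$ after $T_0$ rounds whenever*
$$T_0\ge\log_2(8/e)+9\sqrt{B/e}+16v^2/e^2+3.$$

*Proof.* Set $A_0=1$ and
$$a_r=\min\Big\{A_{r-1},\ \sqrt{A_{r-1}/B},\ \frac e{2v^2}\Big\},\qquad A_r=A_{r-1}+a_r.$$
In round $r$, use $\theta=a_r/A_r$ and $h=a_r$, and pass $(x^+,z^+)$ to the next round. These parameters satisfy Lemma 5. Multiplying its inequality by $A_r$ and summing gives
$$A_{T_0}\mathbb E\Delta(x_{T_0})\le\Delta(w_0)+\tfrac12\|w_0-u\|^2+v^2\sum_ra_r^2\le4+\tfrac e2A_{T_0}.$$

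It remains to show that $A_{T_0}\ge8/e$. Count the rounds with $A_{r-1}<8/e$ according to which term attains the minimum.

- The first term doubles $A$. This happens at most $\log_2(8/e)+1$ times.
- The second increases $\sqrt A$ by at least $1/(3\sqrt B)$, since $A_r\le2A_{r-1}$. This happens at most $9\sqrt{B/e}+1$ times.
- The third increases $A$ by $e/(2v^2)$. This happens at most $16v^2/e^2+1$ times.

Each of these counts is strictly below the stated bound, so $A_{T_0}\ge 8/e$. ∎

In the next two propositions, each $f_i$ is also 1-Lipschitz and $w_0$ minimizes $\psi$, so that $\Delta(w_0)\le2$. A solver that uses $T_0$ rounds receives independent Gaussian gradient noise with
$$v^2=\frac{dT_0}{\mu^2N^2}.\tag{1}$$

**Proposition 7.** *Let $e,q\in(0,1/2]$ and $N\ge8\sqrt d/(qe\mu)$. With $m$ independent uniform public indices, one can achieve $\Delta\le e$ with probability at least $1-q$ in*
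$$T_0=O\Big(\log\frac1{qe}+\min\Big\{\sqrt{\frac\beta{qe}},\ \frac\beta{(m+1)qe}\Big\}\Big)\ \text{ rounds.}$$

*Proof.* Apply Lemma 6 with target $qe$ and $s=\lfloor m/T_0\rfloor$. By (1), $16v^2/(qe)^2\le T_0/4$. Since $\max\{s,1\}\ge(s+1)/2\ge(m+1)/(2T_0)$, we have
$$B\le8\beta\min\{1,\ 2T_0/(m+1)\}.$$
The stated $T_0$, with a large enough constant, therefore satisfies Lemma 6. Markov's inequality finishes the proof. ∎

### A.3 Reusing the public sample

**Proposition 8.** *Let $e,q\in(0,1/2]$ and $J=\lceil C\log(d(2+\beta)/(qe))\rceil$. Suppose $m\ge J$ independent uniform public indices are available. ReMix uses*
$$T_0=O\Big(J^2+J^{3/2}\sqrt{\beta/(mqe)}\Big)$$
*rounds. If $N\ge Cd\sqrt{T_0}/(q^2e\mu)$, it achieves $\Delta\le e$ with probability at least $1-q$.*

*Proof.* Set
$$\bar e=\frac{qe}4,\qquad s=\Big\lfloor\frac mJ\Big\rfloor,\qquad\lambda=\max\Big\{\bar e,\frac{16\beta}s\Big\},\qquad\omega=\frac{q^2\bar e^2}{32d},$$
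$$K=2\Big\lceil\log_2(8/\bar e)+9\sqrt{8\lambda/\bar e}+3\Big\rceil,\qquad\tau^2=\frac{K\bar e^2}{32d}.$$
The outer method is Lemma 6 with no public indices, applied to $M$ on $\mathcal W$ for $K$ steps, with target $\bar e$. Hence $T_0=(K+1)J$, which is within the stated bound. Let $S$ denote all the public indices.

*Step 1: a fixed query.* Fix $b\in\mathcal W$. To compute $\hat p(b)$, start at $w_0$ and run $J$ mixed rounds on $\Psi_b$. Absorb the quadratic into $\psi$, take $\theta=1/2$ and $h=4/\lambda$, and reset $z=x$ before each round. Lemma 5 applies because $\lambda\ge16\beta/s$.

Write $\Delta_b=\Psi_b-M(b)$. Strong convexity gives $\|x-p(b)\|^2\le2\Delta_b(x)/\lambda$, so
$$\mathbb E\Delta_b(x^+)\le\tfrac58\Delta_b(x)+2v^2/\lambda.$$
Also $\Delta_b(w_0)\le2+2\lambda$. Taking expectations over $S$ and the gradient noise,
$$\lambda^2\,\mathbb E\|\hat p(b)-p(b)\|^2\le2\lambda\,\mathbb E\Delta_b(\hat p(b))\le4\lambda(1+\lambda)(5/8)^J+11v^2\le\omega.\tag{2}$$
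The last step uses $\lambda\le1+16\beta$, the choice of $J$, and (1) with the bound on $N$. Inequality (2) also holds for a random $b$ that is independent of $S$ and of the noise in this call.

*Step 2: an ideal run.* Suppose each outer query $b$ is instead answered by $\lambda(b-p(b))+\mathcal N(0,\tau^2I)$. This run is independent of $S$.

We have $\min_{\mathcal W}M=\Psi(u)$ and $M(w_0)-\Psi(u)\le2$. Moreover, $16d\tau^2/\bar e^2=K/2$. Lemma 6 with $B=8\lambda$ therefore gives $\mathbb EM(\bar b)-\Psi(u)\le\bar e$.

Finish the ideal run with the actual subroutine $\hat p$. Since $\bar b$ is independent of $S$, (2) applies. Using $\Psi\le\Psi_{\bar b}$,
$$\mathbb E\Delta(\hat p(\bar b))\le\bar e+\omega/(2\lambda)\le2\bar e.$$
By Markov's inequality, the ideal run fails with probability at most $q/2$.

*Step 3: comparing the runs.* Fix $S$ and the earlier outer answers, which determine the next query $b_j$. The actual answer is a mixture, over the fresh noise inside $\hat p$, of Gaussians with mean $\lambda(b_j-\hat p(b_j))$ and covariance $\tau^2I$.

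Consider the joint law of $S$ and all $K$ answers. The chain rule and convexity of relative entropy give
$$\mathrm{KL}(\text{ideal}\,\|\,\text{actual})\le\sum_{j=1}^K\frac{\lambda^2\,\mathbb E\|\hat p(b_j)-p(b_j)\|^2}{2\tau^2}.$$
In this direction of the divergence, the queries $b_j$ are distributed as in the *ideal* run. They are therefore independent of $S$, and (2) bounds the sum by $K\omega/(2\tau^2)=q^2/2$.

By Pinsker's inequality, the two laws are within $q/2$ in total variation. Both runs finish by applying the same randomized map to $(S,\bar b)$. The actual run thus fails with probability at most $q$. ∎

### A.4 Proofs of Theorems 2 and 3

Set $a=\alpha/100$. If $\beta>1/(2a)$, replace each loss by its Moreau envelope with parameter $1/(2a)$. By (F2), this changes excess risk by at most $a$. The resulting smoothness is $O(\alpha\kappa)$. Below, $\mathcal R$ denotes the risk of the resulting loss.

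Let
$$P=\lceil\log_2(1/a^2)\rceil,\qquad e=a/P,\qquad q=1/(10P).$$
Form $P$ disjoint groups, each with $\lfloor n/P\rfloor$ private and $m'=\lfloor m/P\rfloor$ public records. Let $N$ be the size of a group, and let $F_j$ be the average loss in group $j$. Starting from $w_0=0$, phase $j$ computes an approximate minimizer $w_j$ over $\mathcal W$ of
$$F_j(w)+\tfrac{\nu_j}2\|w-w_{j-1}\|^2,\qquad\nu_j=2^ja.$$
Let $\hat w_j$ be the exact minimizer.

**Implementing a phase.** To obtain a gradient at $x$, query $(\mu/\sqrt{T_0})\nabla\ell(x,z_i)$ on the private records of the group, and zero on all others. Rescale the answer, add the group's public gradients, and divide by $N$. This gives $\nabla F_j(x)$ with independent Gaussian noise satisfying (1). Each record spends budget at most $\mu$.

Since the records are i.i.d., we may generate a group by first drawing $N$ records and then choosing a uniformly random ordered set of $m'$ public positions. Condition on the $N$ records. The public positions yield $m'$ independent uniform indices as follows. If $r$ distinct positions have been used, then with probability $r/N$ repeat one of them uniformly at random. Otherwise take the next unused public position. The gradient answers do not depend on which positions are public, so Propositions 7 and 8 apply.

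For Theorem 3, use Proposition 7. For Theorem 2, use Proposition 8 if $m'\ge J$, and Proposition 7 otherwise. In the latter case $m+1\le PJ$, so the claimed round bound still holds. Since $m'+1\ge(m+1)/P$, summing over phases gives the stated bounds on $T$. The stated sample sizes meet the requirements of the propositions and ensure $N\ge1/a^2$.

**Excess risk.** For the analysis, replace $w_j$ by $\hat w_j$ whenever its optimization error exceeds $e$. This modified process agrees with the actual one with probability at least $1-Pq=9/10$. It always satisfies $\|w_j-\hat w_j\|^2\le2e/\nu_j$.

By strong convexity, replacing one record of group $j$ moves $\hat w_j$ by at most $2/(\nu_jN)$. The usual stability argument [29] then gives $\mathbb E[\mathcal R(\hat w_j)-F_j(\hat w_j)]\le2/(\nu_jN)$. So, for every $y\in\mathcal W$ determined by the earlier phases,
$$\mathbb E[\mathcal R(\hat w_j)-\mathcal R(y)]\le\tfrac{\nu_j}2\,\mathbb E\|y-w_{j-1}\|^2+\frac2{\nu_jN}.$$

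Take $y$ to be a population minimizer for $j=1$, and $y=\hat w_{j-1}$ for $j>1$. The first term on the right is at most $a$ and $2e$, respectively. Finally, $\nu_P\ge1/a$ gives $\|w_P-\hat w_P\|\le2a$. Summing,
$$\mathbb E\mathcal R(w_P)-\min_{\mathcal W}\mathcal R\le a+2Pe+\frac2{aN}+2a\le7a.$$
For the original loss, the expected excess risk of the modified process is at most $8a<\alpha/10$. By Markov's inequality, the actual algorithm has excess risk at most $\alpha$ with probability at least $4/5$. ∎

## Appendix B. Proof of the lower bound

### B.1 Pointer chasing

We need a version of the argument of [15, 16] for simultaneous real-valued messages. Information is measured in nats.

**Lemma 9.** *Let $k=T+2$, and let $\pi_1,\dots,\pi_{k-1}:[Q]\to[Q]$ be independent uniformly random functions. Put $a_1=1$ and $a_{j+1}=\pi_j(a_j)$. One party holds the odd tables and another holds the even tables. They have independent private coins and exchange simultaneous messages for $T$ rounds.*

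*Suppose the mutual information between the tables and the transcript is at most $I$. Then any set of at most $L$ labels determined by the transcript contains $a_k$ with probability at most*
$$\frac LQ+T\sqrt{\frac{I+k\log Q}{2Q}}.$$

*Proof.* Let $H_r$ consist of the first $r$ rounds of messages and the pointers $a_1,\dots,a_{r+1}$. Call a party's tables and coins its *input*. The two inputs are independent given $H_r$. This follows by induction, since each item added to form $H_{r+1}$ is a function of $H_r$ and one input.

Let $\varepsilon_r$ be the expected total variation distance between the law of $a_{r+2}$ given $H_r$ and the uniform law. Then $\varepsilon_0=0$.

Fix $r<T$. Let $V$ be the message sent in round $r+1$ by the holder of $\pi_{r+2}$. The other message and the pointer $a_{r+2}$ are functions of $H_r$ and the other input. This has two consequences:

- The law of $\pi_{r+2}$ given $H_{r+1}$ equals its law given $(H_r,V)$.
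- The law of $a_{r+2}$ given $(H_r,V)$ equals its law given $H_r$.

Let $\delta(a)\in[0,1]$ be the distance from uniform of the law of $\pi_{r+2}(a)$ given $(H_r,V)$. The two consequences give
$$\varepsilon_{r+1}=\mathbb E\,\delta(a_{r+2})\le\varepsilon_r+\frac1Q\sum_a\mathbb E\,\delta(a).$$
The entries of $\pi_{r+2}$ are independent, and the revealed pointers have entropy at most $k\log Q$. Hence
$$\sum_a\mathrm I\big(\pi_{r+2}(a);H_r,V\big)\le\mathrm I(\pi_{r+2};H_r,V)\le I+k\log Q.$$
By Pinsker's and Jensen's inequalities, $\varepsilon_{r+1}\le\varepsilon_r+\sqrt{(I+k\log Q)/(2Q)}$. The probability in the statement is at most $L/Q+\varepsilon_T$. ∎

### B.2 Proof of Theorem 1

**Construction.** Set
$$k=T+2,\qquad K=32(m+1),\qquad\rho=\frac1{\sqrt{Kk}},\qquad\gamma=\frac1{256k},\qquad I=n^2\mu^2.$$
Take $Q=\lceil Ck^4(1+I)\rceil$, with $C$ large enough that
$$\frac{256k}Q+T\sqrt{\frac{I+k\log Q}{2Q}}\le\frac1{32}.\tag{3}$$

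Let $p=\lceil4\gamma^{-2}\log Q\rceil$. There are unit vectors $u_1,\dots,u_Q\in\mathbb R^p$ with $|\langle u_a,u_{a'}\rangle|\le\gamma$ for all $a\ne a'$. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2/Q^2$.

The hypothesis on $d$ ensures $d\ge Kkp$. Ignoring surplus coordinates, write $w=(w^b_j)$ with blocks $b\in[K]$, layers $j\in[k]$, and $w^b_j\in\mathbb R^p$.

For each block, draw independent random tables $\pi^b_1,\dots,\pi^b_{k-1}$, with pointers $a^b_j$ as in Lemma 9. Define the convex functions
$$g^b_0(w)=\big(\rho-\langle u_1,w^b_1\rangle\big)_+,$$
$$g^b_j(w)=\max_{a\in[Q]}\big(\langle u_a,w^b_j\rangle-\langle u_{\pi^b_j(a)},w^b_{j+1}\rangle\big)_+\qquad(1\le j<k).$$
A record of *type* $(b,\iota)\in[K]\times\{0,1\}$ contains its type and the tables $\pi^b_j$ with $j\equiv\iota\pmod2$. Its unsmoothed loss is
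$$h_{b,\iota}=\frac1{\sqrt k}\sum_{\substack{0\le j<k\\ j\equiv\iota\ (\mathrm{mod}\ 2)}}g^b_j.$$
Terms of equal parity involve disjoint layers. Therefore
$$|h_{b,\iota}(w)-h_{b,\iota}(\tilde w)|\le\frac1{\sqrt k}\sum_j\|w^b_j-\tilde w^b_j\|\le\|w-\tilde w\|.$$
Let $\mathcal D$ be uniform on these $2K$ records. Its unsmoothed risk is
$$H=\frac1{2K\sqrt k}\sum_{b,j}g^b_j.$$

**Small risk requires the last pointers.** Consider the unit vector $w^\star$ with layers $\rho u_{a^b_j}$. At this point $g_0^b=0$. In the maximum defining $g^b_j$, the label $a=a^b_j$ contributes zero, and every other label contributes at most $2\gamma\rho$. Thus $H(w^\star)\le\gamma/\sqrt K$.

For any $w$, choosing $a=a^b_j$ in each maximum and telescoping gives
$$\sum_jg^b_j(w)\ge\rho-\langle u_{a^b_k},w^b_k\rangle.$$
Say that $w$ *solves* block $b$ if $\langle u_{a^b_k},w^b_k\rangle>\rho/2$. If $w$ solves at most $K/2$ blocks, then $H(w)\ge\rho/(8\sqrt k)=1/(8k\sqrt K)$. Hence
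$$H(w)-H(w^\star)\ge\Gamma:=\frac1{16k\sqrt K}.\tag{4}$$

**A short vector names few labels.** Call block $b$ *light* if the output satisfies $\|\hat w^b_k\|^2\le32/K=32k\rho^2$. Since $\|\hat w\|\le1$, at most $K/32$ blocks are not light.

For a light block, let $S_b=\{a:\langle u_a,\hat w^b_k\rangle>\rho/2\}$. Otherwise, let $S_b$ be empty. By Cauchy–Schwarz,
$$\frac{|S_b|^2\rho^2}4\le32k\rho^2\Big\|\sum_{a\in S_b}u_a\Big\|^2\le32k\rho^2\big(|S_b|+\gamma|S_b|^2\big).$$
Since $\gamma=1/(256k)$, this gives $|S_b|\le256k$.

**Few blocks are solved.** Fix $b$. Condition on the algorithm's coins, the types of all $n+m$ records, and the tables of all other blocks. These are independent of the tables of block $b$. Suppose that no public record belongs to block $b$.

Two parties can now simulate the algorithm. Party $\iota$ holds the record of type $(b,\iota)$, and in round $t$ it sends
$$\sum_{\text{private }i\text{ of type }(b,\iota)}\phi_{t,i}(z_i)+\mathcal N(0,\tfrac12\mathrm{Id}).$$
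Adding the two messages and the known contributions of the other records gives $Y_t$ with the correct law.

Compare this transcript with one in which both parties send noise alone, whose law does not depend on their tables. The mutual information is at most the expected divergence from that law. By the Gaussian chain rule and Cauchy–Schwarz, this divergence is
$$\mathbb E\sum_{t,\iota}\Big\|\sum_{i\text{ of type }(b,\iota)}\phi_{t,i}(z_i)\Big\|^2\le n\,\mathbb E\sum_{i,t}\|\phi_{t,i}(z_i)\|^2\le n^2\mu^2=I.$$
Lemma 9 and (3) now give $\Pr[a^b_k\in S_b]\le1/32$.

Every solved block contains a public record, is not light, or has $a^b_k\in S_b$. The expected number of solved blocks is therefore at most
$$m+K/32+K/32\le3K/32.$$
By Markov's inequality, (4) holds for $\hat w$ with probability at least $13/16$. By averaging, the same is true for some fixed choice of the tables.

**Smoothing.** For $\beta=\infty$, use the losses $h_{b,\iota}$, and the theorem follows from (4). Otherwise, set $L=\min\{1,\beta\Gamma\}$ and use the Moreau envelopes $(Lh_{b,\iota})^\beta$. By (F2), these are $\beta$-admissible. The argument above applies to every aggregation algorithm on these records, so with probability at least $13/16$ the excess risk is at least
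$$L\Gamma-\frac{L^2}{2\beta}\ge\frac12\min\{\Gamma,\ \beta\Gamma^2\}.$$
Substituting $\Gamma=1/\big(16(T+2)\sqrt{32(m+1)}\big)$ proves the theorem. ∎

**Other protocols.** Gaussian noise was used only to obtain a two-party simulation with bounded information. Suppose instead that, in each of $T$ rounds, the holders of the private records broadcast simultaneous messages computed from their own records, their own coins and the transcript. If they send a fixed total of $\Lambda$ bits, the information is at most $\Lambda$. If changing a holder's record changes the likelihood of that holder's messages by a factor of at most $\exp(\epsilon)$ in every transcript, it is at most $n\epsilon$. Theorem 1 therefore also holds for communication-limited and $\epsilon$-locally private protocols, with $n\mu$ replaced by $\Lambda$ and $n\epsilon$, respectively.
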